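\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\title{An Elementary Proof of the Joint Asymptotic Normality\\ of the Relative Effect and the Overlap Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Mann-Whitney functional $\theta$ and the overlap index $I_2$ together describe how two distributions differ in stochastic tendency and in dispersion. Beck, Langthaler, and Bathke derived the joint asymptotic normality of their estimators from a strong approximation of the empirical ROC process. We give a short proof that uses only the Cauchy-Schwarz inequality, two variance calculations, and the classical central limit theorem. The pair of estimators equals an average over pairs of observations, minus one explicit nonnegative term whose expectation is $o(n^{-1/2})$. No densities are needed. It suffices that the ROC curve is continuous at $1/2$, and this condition is also necessary. The proof shows that the covariance formulas in the original statement need a correction, which we provide. The same argument yields the validity of the bootstrap.
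\end{abstract}

\section{Introduction}

Many nonparametric two-sample procedures rest on a functional that can be estimated from ranks. The best known is the Mann-Whitney functional, or relative effect, $\theta$ \cite{MW}. Its estimator is an average over pairs of observations, so its large sample theory reduces to the central limit theorem by the projection method of \cite{Hoeffding} and \cite{Lehmann}. However, $\theta$ is not designed to measure dispersion.

For this reason, Beck, Langthaler, and Bathke \cite{BLB} combined $\theta$ with the overlap index of \cite{Parkinson}, which for distribution functions $F$ and $G$ is
\[
I_2=2\int_{1/2}^1 G\circ F^{-1}(t)\,dt-2\int_0^{1/2}G\circ F^{-1}(t)\,dt .
\]
Their main result, Theorem 3.2 in \cite{BLB}, is the joint asymptotic normality of the two plug-in estimators. The difficulty is that the estimator of $I_2$ splits the first sample at its own median, and is therefore not an average of a fixed kernel. In Remark 3.1 of \cite{BLB}, an approximation by sums of independent variables is named as a possible route but is not pursued. The proof given there relies on the strong approximation of the ROC process in \cite{HT}, which is built on the Hungarian construction, and on the functional delta method.

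The related results that we know of also use process-level tools. The delta method is applied in \cite{LMB} to a version of $(\theta,I_2)$ for censored data. Beare and Kaji \cite{BK} prove weak convergence of the P-P process in $L^1[0,1]$, which provides limits for such integrals when the whole curve is absolutely continuous. Next, $I_2$ is a difference of two partial areas under the ROC curve. Estimators of partial areas have been treated by the theory of trimmed U-statistics \cite{HE}, and by U-process bounds together with an expansion in the estimated quantile \cite{HC}. Finally, for continuous $F$, $I_2$ is the quality index of \cite{LS} for the univariate halfspace depth. Zuo and He \cite{ZH} study such indices under a Lipschitz condition and uniform bounds on the empirical depth.

The proof presented here has three advantages. First, it uses no convergence of processes, no uniform bound, and no property of the sample median. The whole effect of the random split is removed by one application of the Cauchy-Schwarz inequality. Second, it needs a single condition on $F$ and $G$, which is weaker than the conditions in \cite{BLB} and cannot be weakened further. Third, it produces the limiting covariance matrix directly. This matters because the covariance formulas printed in \cite{BLB} are not correct in general. We prove the theorem with the correct matrix, show that it agrees with the printed Brownian bridge formula when the medians coincide, and give a counterexample to the printed formulas. All references to \cite{BLB} concern the arXiv preprint; we have not compared it with later versions.

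The individual ingredients are known. Placements go back at least to \cite{OW}. Partial areas are estimated by truncated placements in \cite{WC} and \cite{YLZ}, and \cite{Zhou} identifies that estimator with the interpolated Mann-Whitney estimator. Replacing an estimated ordering by the true one in order to reach a U-statistic is the strategy of \cite{ZH}, with a different kernel. Our Cauchy-Schwarz step is modeled on the proof that classification is easier than regression (Section 6.7 in \cite{DGL}). Our contribution is the identity \eqref{eq:identity}, which lets these ideas prove the theorem in a few lines.

In the following, we first express both effect measures through placements. Then we state the joint limit theorem and compare its covariance matrix with the one in \cite{BLB}. Finally, we treat the bootstrap. The proofs are in the Appendix, and apart from textbook probability they use none of the cited results.

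\section{Effect Measures and Placements}\label{sec:measures}

Let $X,X_1,\dots,X_n\sim F$ and $Y,Y_1,\dots,Y_m\sim G$ be independent. The distribution functions $F$ and $G$ are arbitrary unless stated otherwise. We write $\hat F_n$ and $\hat G_m$ for the empirical distribution functions of the two samples, $F^{-1}(t)=\inf\{x:F(x)\ge t\}$ for the quantile function, and
\[
w_s(t)=\bigl(1,\;2\sgn(t-s)\bigr)^\top ,\qquad s,t\in[0,1].
\]

\begin{definition}
The \emph{relative effect} $\theta$ and the \emph{overlap index} $I_2$ are the components of
\begin{equation}\label{eq:def}
T=\begin{pmatrix}\theta\\ I_2\end{pmatrix}=\int_0^1 w_{1/2}(t)\;G\circ F^{-1}(t)\,dt .
\end{equation}
The estimator $\hat T=(\hat\theta_{mn},\hat I_{2,mn})^\top$ is obtained by substituting $\hat F_n$ and $\hat G_m$ for $F$ and $G$.
\end{definition}

These are the quantile integrals used in \cite{BLB}. We define the \emph{placement} of a point $y$ and its empirical version by
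\[
p(y)=P(X\ge y),\qquad \hat p(y)=\frac1n\sum_{i=1}^n\ind\{X_i\ge y\}.
\]
By the definition of the quantile function,
\begin{equation}\label{eq:inverse}
y\le F^{-1}(t)\quad\text{holds for } t>1-p(y)\text{ and fails for } t<1-p(y).
\end{equation}
Hence
\begin{equation}\label{eq:b}
b(y):=\int_0^1 w_{1/2}(t)\,\ind\{y\le F^{-1}(t)\}\,dt=\int_{1-p(y)}^1 w_{1/2}(t)\,dt=\begin{pmatrix}p(y)\\ 2\min\{p(y),1-p(y)\}\end{pmatrix}.
\end{equation}
Fubini's theorem, applied to $(F,G)$ and to $(\hat F_n,\hat G_m)$, now gives
\begin{equation}\label{eq:placement}
T=E\,b(Y),\qquad \hat T=\frac1m\sum_{j=1}^m\begin{pmatrix}\hat p(Y_j)\\ 2\min\{\hat p(Y_j),1-\hat p(Y_j)\}\end{pmatrix}.
\end{equation}
In words, each $Y_j$ cuts the $X$-sample into two parts. The relative effect counts the upper part, and the overlap index counts the smaller part twice.

\begin{remark}
Two conventions in \cite{BLB} deserve a comment. Neither affects the results.
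\begin{enumerate}
\item The integral $\theta=\int G\,dF$ equals $P(Y\le X)$, although it is also denoted there by $P(X<Y)$. We follow the integral. For continuous distributions, the other orientation only changes the sign of the limiting covariance between the two estimators.
\item The estimator of $I_2$ is also written there as a difference of two integrals with respect to $\hat F_n$, split at the sample median. The two versions differ only in the weight of the $L$ observations equal to that median, hence by at most $4L/n$. For continuous $F$ this is $o_P(n^{-1/2})$. Indeed, $L=1$ almost surely in the original sample, and $P(L\ge\ell)\le n/\ell!$ in a bootstrap sample by a union bound.
\end{enumerate}
\end{remark}

\begin{remark}
Equation \eqref{eq:placement} also gives the range of $(\theta,I_2)$ found in Theorem 3.1 of \cite{BLB}. The vector $b(Y)$ lies in the triangle with vertices $(0,0)$, $(1/2,1)$, $(1,0)$, and so does its mean. If $F$ is uniform on $[0,1]$, the vertices are $b(1)$, $b(1/2)$, $b(0)$, so distributions $G$ on $\{0,1/2,1\}$ produce every point of the triangle.
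\end{remark}

\section{Joint Asymptotics for the Relative Effect and the Overlap Index}

We first state the limit theorem, and then express its covariance matrix in terms of Brownian bridges.

\subsection{Joint Asymptotic Distribution}

Throughout, $n,m\to\infty$ with $n/m\to\nu\in[0,\infty)$. Our only condition on the distributions is
\begin{equation}\label{eq:C}
P\bigl(p(Y)=1/2\bigr)=0. \tag{C}
\end{equation}
By \eqref{eq:inverse}, $P(1-p(Y)<t)\le G\circ F^{-1}(t)\le P(1-p(Y)\le t)$. Thus the probability in \eqref{eq:C} is the jump of the ROC curve $G\circ F^{-1}$ at $1/2$, and \eqref{eq:C} says that the curve is continuous at this point. In \cite{BLB}, $F$ and $G$ have continuous densities and the curve has a finite slope throughout $(0,1)$, so \eqref{eq:C} holds.

Let $\mu=F^{-1}(1/2)$, $c=G(\mu)$, and
\[
a(x)=\bigl(G(x),\;2|G(x)-c|\bigr)^\top .
\]

\begin{theorem}\label{thm:main}
Under \eqref{eq:C},
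\[
\sqrt n\left(\begin{pmatrix}\hat\theta_{mn}\\ \hat I_{2,mn}\end{pmatrix}-\begin{pmatrix}\theta\\ I_2\end{pmatrix}\right)\xrightarrow{d}N(0,\Sigma),\qquad \Sigma=\Cov a(X)+\nu\Cov b(Y).
\]
In particular, for continuous $F$ the entries of $\Sigma$ are
\begin{align*}
\sigma^2_\theta&=\var G(X)+\nu\var F(Y),\\
\sigma^2_{I_2}&=4\var|G(X)-c|+4\nu\var|F(Y)-\tfrac12|,\\
\sigma_{\theta,I_2}&=2\cov\bigl(G(X),|G(X)-c|\bigr)+2\nu\cov\bigl(F(Y),|F(Y)-\tfrac12|\bigr).
\end{align*}
\end{theorem}
\begin{proof}
Appendix \ref{app:main}.
\end{proof}

\begin{remark}\label{rem:null}
If $F=G$ is continuous, then $G(X)$ and $F(Y)$ are uniform and $c=1/2$. Hence $\Sigma$ is $(1+\nu)/12$ times the identity matrix. This confirms the null distribution used for the test in Section 5.1 of \cite{BLB}.
\end{remark}

The condition of the theorem is the weakest possible.

\begin{proposition}\label{prop:necessary}
If \eqref{eq:C} fails, then $\sqrt n(\hat I_{2,mn}-I_2)$ does not converge in distribution to any law with mean zero.
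\end{proposition}
\begin{proof}
Appendix \ref{app:necessary}.
\end{proof}

\subsection{The Covariance Matrix in Terms of Brownian Bridges}

\begin{proposition}\label{prop:bridge}
Let $F$ and $G$ be continuous, and let $B_1$ and $B_2$ be independent Brownian bridges. Then
\begin{equation}\label{eq:bridge}
\Sigma=\nu\Cov\left[\int_0^1 w_{1/2}(t)\,B_1\bigl(G(F^{-1}(t))\bigr)\,dt\right]+\Cov\left[\int_0^1 w_c(t)\,B_2\bigl(F(G^{-1}(t))\bigr)\,dt\right].
\end{equation}
\end{proposition}
\begin{proof}
Appendix \ref{app:bridge}.
\end{proof}

The Brownian bridge formulas in Theorem 3.2 of \cite{BLB} are \eqref{eq:bridge} with $w_{1/2}$ in place of $w_c$. They are therefore always correct for $\sigma_\theta^2$, and correct for all entries when $c=1/2$, that is, when the median of $F$ is also a median of $G$. The discrepancy arises in the substitution $t\mapsto G(F^{-1}(t))$ in Appendix D.2 of \cite{BLB}, which moves the split point from $1/2$ to $c$.

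\begin{remark}\label{rem:counter}
The correction cannot be avoided. Let $F$ be the Beta$(2,2)$ distribution function and $G(x)=\{F(x)+F(x-2)\}/2$. Both densities are continuous and $G\circ F^{-1}(t)=t/2$, so the assumptions of \cite{BLB} hold, with $c=1/4$. For a uniform variable $U$, the vector $a(X)$ is distributed as $(U/2,|U-1/2|)^\top$. The vector $b(Y)$ is an equal mixture of $0$ and $(U,2\min\{U,1-U\})^\top$. Hence
\[
48\,\Sigma=\begin{pmatrix}1&0\\0&1\end{pmatrix}+\nu\begin{pmatrix}5&3\\3&5\end{pmatrix}.
\]
Using $1/2$ instead of $c$ turns $a(X)$ into $(U/2,1-U)^\top$, and the identity matrix into $\left(\begin{smallmatrix}1&-2\\-2&4\end{smallmatrix}\right)$.

The second, simplified set of formulas in Theorem 3.2 of \cite{BLB} has to be replaced by those in Theorem \ref{thm:main}. In the present example it gives $48\sigma_\theta^2=\nu+5$ instead of $1+5\nu$. For $F=G$ it gives $\sigma_{I_2}^2=0$ instead of $(1+\nu)/12$, because the two conditional ROC curves appearing in it then differ by the constant $1/2$.
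\end{remark}

\section{Resampling}

Let $\hat T^*$ be the estimator computed from independent bootstrap samples $X_1^*,\dots,X_n^*$ from $\hat F_n$ and $Y_1^*,\dots,Y_m^*$ from $\hat G_m$. The proof of Theorem \ref{thm:main} uses only an algebraic identity and second moments, and resampling increases the relevant bounds by constant factors. We thus recover Theorem 4.1 of \cite{BLB} under the weaker condition.

\begin{theorem}\label{thm:boot}
Under \eqref{eq:C}, the conditional distribution of $\sqrt n(\hat T^*-\hat T)$ given the data converges weakly, in probability, to $N(0,\Sigma)$.
\end{theorem}
\begin{proof}
Appendix \ref{app:boot}.
\end{proof}

\section{Discussion}

The overlap index can be handled by the same elementary means as the relative effect. For each $Y_j$, its estimator counts the smaller of the two parts of the $X$-sample. Counting instead the part that lies away from the true median gives an ordinary average over pairs. This choice is wrong only with vanishing probability, and a wrong choice costs no more than the error of a binomial proportion.

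The corrected covariance matrix leaves the test in Section 5.1 of \cite{BLB} and the bootstrap confidence regions unaffected. It matters when the explicit formulas are used, for example in power calculations. Our results allow ties, but they concern the functionals \eqref{eq:def}. We have not considered mid-rank versions or the adjusted functionals in Section 5.2 of \cite{BLB}.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\emph{Step 1: An identity.} Put
\[
k(x,y)=\bigl|\ind\{y\le x\}-\ind\{y\le\mu\}\bigr|,\qquad q(y)=E\,k(X,y),\qquad \hat q(y)=\frac1n\sum_{i=1}^n k(X_i,y).
\]
The pair $(q,\hat q)$ equals $(p,\hat p)$ for $y>\mu$ and $(1-p,1-\hat p)$ for $y\le\mu$. Since $\mu$ is a median of $F$, we have $q\le1/2$ in both cases. Therefore
\[
\min\{p,1-p\}=q,\qquad \min\{\hat p,1-\hat p\}=\hat q-2(\hat q-\tfrac12)^+ .
\]
With the kernel $h(x,y)=(\ind\{y\le x\},\,2k(x,y))^\top$, equation \eqref{eq:placement} becomes
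\begin{equation}\label{eq:identity}
\hat T=\frac1{nm}\sum_{i,j}h(X_i,Y_j)-\begin{pmatrix}0\\ D\end{pmatrix},\qquad D=\frac4m\sum_{j=1}^m\bigl(\hat q(Y_j)-\tfrac12\bigr)^+\ge0 .
\end{equation}

\emph{Step 2: The term $D$ is negligible.} For fixed $y$, $\hat q(y)$ is a binomial proportion with mean $q(y)$, so $E(\hat q(Y)-q(Y))^2\le1/(4n)$. By $q\le1/2$ and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:CS}
\sqrt n\,ED\le4\sqrt n\;E\Bigl[|\hat q(Y)-q(Y)|\;\ind\{\hat q(Y)>\tfrac12\}\Bigr]\le2\sqrt{P\bigl(\hat q(Y)>\tfrac12\bigr)} .
\end{equation}
This tends to $0$, because $\hat q(Y)\to q(Y)$ in probability and, by \eqref{eq:C}, $q(Y)<1/2$ almost surely.

\emph{Step 3: Projection.} We have $E\,h(x,Y)=a(x)$ and $E\,h(X,y)=b(y)$, and so $E\,h(X,Y)=T$ by \eqref{eq:placement}. Let $r(x,y)=h(x,y)-a(x)-b(y)+T$, and write $\bar a$, $\bar b$, $\bar r$ for the averages of the $a(X_i)$, the $b(Y_j)$, and the $r(X_i,Y_j)$. Then \eqref{eq:identity} reads
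\begin{equation}\label{eq:decomp}
\hat T-T=(\bar a-T)+(\bar b-T)+\bar r-(0,D)^\top .
\end{equation}
The bounded function $r$ has mean zero in each argument when the other is fixed. Thus the $nm$ vectors $r(X_i,Y_j)$ are pairwise orthogonal in $L^2$, and $nE\|\bar r\|^2=E\|r(X,Y)\|^2/m\to0$. Finally, $\bar a$ and $\bar b$ are independent means of bounded i.i.d.\ vectors with expectation $T$. The central limit theorem and Slutsky's lemma, applied to $\sqrt n$ times \eqref{eq:decomp}, give the limit $N(0,\Cov a(X)+\nu\Cov b(Y))$. For continuous $F$, the entries follow from $b=(1-F,\,1-2|F-\frac12|)^\top$. \qed

\subsection{Proof of Proposition \ref{prop:necessary}}\label{app:necessary}

The decomposition \eqref{eq:decomp} does not use \eqref{eq:C}. By Jensen's inequality, $nED^2\le16nE(\hat q(Y)-q(Y))^2\le4$. Hence $\sqrt n(\hat I_{2,mn}-I_2)$ is bounded in $L^2$, and its mean converges to the mean of any limit law. Let $\rho=P(q(Y)=1/2)>0$, and let $S_n$ be binomial with parameters $n$ and $1/2$. Then
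\[
\sqrt n\,E(\hat I_{2,mn}-I_2)=-\sqrt n\,ED\le-4\rho\sqrt n\;E\bigl(S_n/n-\tfrac12\bigr)^+\longrightarrow-\rho\sqrt{2/\pi}<0 ,
\]
where the limit follows from the central limit theorem and uniform integrability. \qed

\subsection{Proof of Proposition \ref{prop:bridge}}\label{app:bridge}

The processes $t\mapsto B_1(G(F^{-1}(t)))$ and $t\mapsto\ind\{Y\le F^{-1}(t)\}$ have the same covariance function. By Fubini's theorem and \eqref{eq:b}, the first covariance matrix in \eqref{eq:bridge} is therefore that of $b(Y)$. In the same way, using \eqref{eq:inverse} for $G$, the second is that of
\[
\int_0^1w_c(t)\,\ind\{X\le G^{-1}(t)\}\,dt=\int_{G(X)}^1w_c(t)\,dt=\begin{pmatrix}1\\2(1-c)\end{pmatrix}-a(X),
\]
which is $\Cov a(X)$. \qed

\subsection{Proof of Theorem \ref{thm:boot}}\label{app:boot}

The identity \eqref{eq:decomp} holds for all values of the observations. Applying it to the bootstrap samples, with the same functions $k$, $a$, $b$, $r$, and subtracting, we obtain
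\[
\hat T^*-\hat T=(\bar a^*-\bar a)+(\bar b^*-\bar b)+(\bar r^*-\bar r)-(0,D^*-D)^\top .
\]
We bound the last two terms unconditionally. Each $Y_j^*$ has distribution $G$ and is independent of $(X_1^*,\dots,X_n^*)$, and
\[
E(\hat q^*(y)-q(y))^2=E(\hat q^*(y)-\hat q(y))^2+E(\hat q(y)-q(y))^2\le\frac1{2n}.
\]
So \eqref{eq:CS} holds for $D^*$ and $\hat q^*$ with an additional factor $\sqrt2$, and $\sqrt n\,ED^*\to0$. Next, $\bar r^*=(nm)^{-1}\sum_{i,j}M_iN_j\,r(X_i,Y_j)$, where $M_i$ and $N_j$ count how often the indices $i$ and $j$ are drawn. The two vectors of counts are independent of each other and of the data, and $EM_i^2\le2$, $EN_j^2\le2$. Orthogonality gives $nE\|\bar r^*\|^2\le4E\|r(X,Y)\|^2/m\to0$. Thus $\sqrt n$ times the last two terms tends to $0$ in $L^1$. By Markov's inequality, the conditional probability that its norm exceeds any fixed $\varepsilon>0$ tends to $0$ in probability.

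Given the data, $\bar a^*$ and $\bar b^*$ are independent means of uniformly bounded i.i.d.\ vectors with expectations $\bar a$ and $\bar b$. The covariance matrices of these vectors are the empirical covariance matrices of the $a(X_i)$ and the $b(Y_j)$, which converge almost surely to $\Cov a(X)$ and $\Cov b(Y)$. As in the classical argument for the bootstrapped mean \cite{BF}, the Lindeberg-Feller theorem shows that the conditional law of $\sqrt n(\bar a^*-\bar a)+\sqrt n(\bar b^*-\bar b)$ converges almost surely to $N(0,\Sigma)$. Slutsky's lemma completes the proof. \qed

\end{document}
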